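# Softmax-based Classification is k-means Clustering for Only d Classes: Sharp Worst-Case Bounds and Consequences for Centroid Based Tailoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Hess, Duivesteijn, and Mocanu showed that a softmax layer with $c$ classes and $d\ge c-1$ input features can be replaced by a nearest-centroid rule. We ask how much accuracy survives this replacement when there are more classes. One can always serve $d+1$ classes perfectly and abandon the others. We prove that this is asymptotically optimal in the worst case. For $d<c=o(d^2/\log^3 d)$, there are balanced datasets on which softmax makes no error, while no choice of centroids has accuracy above $(1+o(1))\,d/c$. Learning a linear transformation of the features along with the centroids gains at most a factor $2+o(1)$. For arbitrarily many classes, we prove the bound $O_\epsilon(d/c^{1-\epsilon})$ in every dimension $d\ge d_0(\epsilon)$. In contrast, one additional neuron restores perfect accuracy, even if its output is always zero.

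## 1 Introduction

A classifier that assigns each point to the closest of a few centroids is easy to interpret, and its distances supply a measure of confidence. It is therefore attractive to read the last layer of a neural network in this way. Hess, Duivesteijn, and Mocanu (2020) justify this reading when the penultimate layer has dimension $d\ge c-1$, where $c$ is the number of classes. They translate the weight vectors onto a sphere around the origin, which turns the softmax prediction into the assignment step of $k$-means. On this basis they propose Centroid Based Tailoring, which replaces the softmax layer by centroids.

In language modeling and face recognition, $c$ is much larger than $d$, and the translation need not exist. This alone does not tell us that anything is lost. Centroids have $dc$ parameters against the $(d+1)c$ of a softmax layer, and we may refit them to the data. One might expect that the missing parameter per class costs little. So we ask: *if softmax classifies a dataset perfectly, what accuracy can the best centroids guarantee?*

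**Main Contribution.** *For $d<c=o(d^2/\log^3d)$, the guaranteed accuracy is $(1+o(1))\,d/c$ (cf. Theorems 1 and 2). This holds for softmax with biases against arbitrary centroids, and for softmax without biases against centroids of equal norm.*

In the worst case, then, nothing is substantially better than applying the theorem of Hess et al. to $d+1$ classes and misclassifying all other points.

### 1.1 Auxiliary Contributions

Tailoring adapts the features as well as the centroids. The simplest such adaptation is linear.

**Auxiliary Contribution 1.** *In the same range, fitting a linear map $\mathbb R^d\to\mathbb R^d$ together with the centroids guarantees accuracy at most $(2+o(1))\,d/c$. A map into $\mathbb R^{d+1}$ guarantees accuracy one (cf. Theorems 1 and 2).*

A second construction removes the restriction on the number of classes.

**Auxiliary Contribution 2.** *For every $\epsilon>0$, every $d\ge d_0(\epsilon)$ and every $c$, the accuracy guaranteed by centroids on fixed features is $O_\epsilon(d/c^{1-\epsilon})$ (cf. Theorem 3).*

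## 2 Related Work

The closest result is Theorem 1 of Hess et al. (2020), which concerns $c\le d+1$. We know of no earlier quantitative worst-case comparison for larger $c$.

The closest work in method is by Daniely, Sabato, and Shalev-Shwartz (2012), who compare the approximation errors of multiclass hypothesis classes. They show that linear classifiers can simulate trees of halfspaces, an idea we use in Section 4. They also obtain errors close to $1/2$ for trees and output codes with randomly assigned labels. Centroid classifiers are not part of their comparison. Our errors tend to one, and they hold after optimizing over all centroids.

Other work makes assumptions on the features. Thrampoulidis, Oymak, and Soltanolkotabi (2020) analyze class averaging in Gaussian models. Mensink et al. (2013) study nearest class means with a learned metric empirically. Neural collapse (Papyan, Han, and Donoho 2020) describes trained features on which softmax and centroids agree, and Alcala et al. (2026) treat it for $d+2\le c\le 2d$.

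### 2.1 Power Diagrams and Voronoi Diagrams

The regions of a softmax layer form a power diagram, which is a section of a Voronoi diagram in one more dimension (Ash and Bolker 1986; Aurenhammer 1987). Theorem 1(b) restates this fact. Manecke and Sanyal (2020) characterize the normal fans of inscribed polytopes, that is, the partitions that centroids of equal norm reproduce exactly. Aloupis et al. (2013) reproduce planar tessellations with several sites per cell. An obstruction to exact reproduction is not enough for us, since we must also exclude centroids that capture a small part of each of many classes.

We borrow two further ideas. Lemma 2 adapts the squared polynomials that show cyclic polytopes to be neighborly (Gale 1963). Step 3 of the proof of Theorem 2 adapts the halving argument for recursive teaching sets (Doliwa et al. 2014).

## 3 The Reason Why Centroids Serve Only d Classes: Rigidity of Ties

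Section 3.1 collects the elementary positive results. Section 3.2 lets us work with data that lie arbitrarily close to decision boundaries, and Section 3.3 proves the main bound.

A *dataset* is a finite multiset of pairs $(x,y)\in\mathbb R^d\times\{1,\dots,c\}$, where $x$ is the output of the penultimate layer. It is *separable* if there are weights $w_k$ and biases $b_k$ such that $k=y$ is the unique maximizer of $w_k^\top x+b_k$ for every pair. It is *balanced* if all $c$ classes have the same size.

A *centroid classifier* has a centroid $z_k\in\mathbb R^d$ for each class $k$ in some nonempty set $R$. It predicts the class of the nearest centroid, and ties go to the smallest index.

**Definition 1.** Let $\alpha(c,d)$ be the infimum, over separable datasets, of the best accuracy of a centroid classifier. Define $\alpha_0(c,d)$ likewise for datasets that are separable without biases and centroids of equal norm. Define $\alpha_{\rm lin}(c,d)$ like $\alpha(c,d)$, except that the classifier may first replace $x$ by $Bx$, for any $B\in\mathbb R^{d\times d}$ of its choice.

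The setting of $\alpha_0$ is that of Theorem 1 of Hess et al.

### 3.1 What Centroids Can Always Achieve

**Theorem 1.**

*(a) Each of $\alpha$, $\alpha_0$ and $\alpha_{\rm lin}$ is at least $\min\{1,(d+1)/c\}$.*

*(b) After the embedding $x\mapsto(x,0)$, centroids in $\mathbb R^{d+1}$ classify every separable dataset perfectly.*

*(c) Let $\gamma>0$. If $(w_y-w_l)^\top x>\gamma\|w_y-w_l\|\|x\|$ for all data $(x,y)$ and all $l\ne y$, then centroids of equal norm in $\mathbb R^d$ achieve accuracy at least $1-2ce^{-\gamma d/2}$.*

*Proof.* (a) We follow Hess et al. Let $R$ consist of the $\min\{c,d+1\}$ most frequent classes. Since separation is strict, we may perturb their weights to be affinely independent. The requirement that $\|w_k+v\|^2+2b_k$ be constant on $R$ is then a solvable linear system in $v$. For $z_k=w_k+v$, the quantity $-\frac12\|x-z_k\|^2$ equals $w_k^\top x+b_k$ up to terms independent of $k$. Without biases, the $z_k$ have equal norms.

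(b) For large $\kappa$, put $z_k=(w_k,\sqrt{\kappa-\|w_k\|^2-2b_k})$. Then $\|(x,0)-z_k\|^2=\|x\|^2+\kappa-2(w_k^\top x+b_k)$.

(c) A uniformly random unit vector $v$ satisfies $\Pr(|v^\top q|>\sqrt\gamma\|q\|)\le2e^{-\gamma d/2}$ for each fixed $q$ (Ball 1997). Apply this to $x$ and to the $c-1$ vectors $w_y-w_l$. For some $v$, the weights $w_k'=w_k-(v^\top w_k)v$ then strictly classify at least the claimed fraction of the data. The centroids $z_k=w'_k+\sqrt{\kappa-\|w_k'\|^2}\,v$ have equal norms, and $z_k-z_l\to w'_k-w'_l$ as $\kappa\to\infty$. ∎

Part (c) indicates that hard datasets must be sought near the decision boundaries.

### 3.2 Limits of Centroid Classifiers

We treat the three settings together. For $\alpha_0$, let $D=d$. Otherwise let $D=d+1$, and append the coordinate $1$ to each feature vector. All datasets that we construct lie in $\mathbb R^D$ and have last coordinate $1$. In these coordinates softmax scores are linear, and a centroid classifier maximizes $u_k^\top x$, where

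$$u_k=z_k,\qquad u_k=\big(z_k,-\tfrac12\|z_k\|^2\big),\qquad u_k=\big(B^\top z_k,-\tfrac12\|z_k\|^2\big)\tag{1}$$

for $\alpha_0$, $\alpha$ and $\alpha_{\rm lin}$, respectively. We may assume that the $u_k$ are distinct, because a duplicate is never predicted.

The classifier is determined by the unit vectors $a_{kl}=(u_k-u_l)/\|u_k-u_l\|$. A *limit classifier* $a$ is a limit of such systems along a sequence of centroid classifiers with a common set $R$. The limit classifiers form a compact metric space $\mathcal K$, and $a_{lk}=-a_{kl}$. For a distribution $P$ of labeled points, put

$$\operatorname{acc}(a,P)=P\big(y\in R\text{ and }a_{yl}^\top x\ge0\text{ for all }l\in R\setminus\{y\}\big).$$

Ties count as correct here, so for an actual classifier this is an upper bound on its accuracy.

**Lemma 1.** *Let $P_\varepsilon$, $0<\varepsilon<\frac12$, be distributions with uniform labels, such that finite samples from their mixtures are almost surely separable. Suppose that $\limsup_{\varepsilon\to0}\operatorname{acc}(a,P_\varepsilon)\le\beta$ for each $a\in\mathcal K$. Then for every $\beta'>\beta$ there is a balanced separable dataset on which all centroid classifiers have accuracy below $\beta'$.*

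*Proof.* By the reverse Fatou lemma, $\operatorname{acc}(\cdot,P)$ is upper semicontinuous. By the same lemma, $\inf_\varepsilon\int\operatorname{acc}(a,P_\varepsilon)\,d\pi(a)\le\beta$ for each probability measure $\pi$ on $\mathcal K$.

The minimax theorem of Fan (1953) applies to a function on two convex sets that is affine in each argument, provided that the maximizing set is compact and the function is upper semicontinuous on it. We apply it to the measures $\pi$ and the finite mixtures of the $P_\varepsilon$. This yields a finite mixture $P$ with $\max_a\operatorname{acc}(a,P)<\beta'$.

Now sample equally many points from each class of $P$. Intersections of at most $c-1$ halfspaces have finite VC dimension, so empirical accuracies converge uniformly (Vapnik and Chervonenkis 1971). A large enough sample is the required dataset. ∎

### 3.3 The Sharp Bound

The property of centroids that we exploit is that the vectors in (1) lie on a quadric. For $\alpha$ and $\alpha_0$, let $\mathcal Q$ be the span of the affine functions on $\mathbb R^D$ and the sum of squares of the first $d$ coordinates, and put $\omega=D+1$. For $\alpha_{\rm lin}$, let $\mathcal Q$ consist of all convex polynomials of degree at most two, and put $\omega=2D$.

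In each case $\mathcal Q$ is a closed cone, invariant under substitutions $u\mapsto\lambda u+v$ with $\lambda\neq0$, and some nonzero member of $\mathcal Q$ vanishes at all $u_k$. For $\alpha_{\rm lin}$ with invertible $B$, this follows by solving for $z_k$ in (1). For singular $B$, a vector in its kernel gives a linear equation.

**Lemma 2.** *There are $w_1,\dots,w_c\in\mathbb R^D$ such that:*

1. *any $D+1$ or fewer of them are affinely independent;*
2. *every nonempty set $S$ of at most $D/2$ classes is exactly the set of maximizers of $w_k^\top x_S$, for some $x_S$ with last coordinate $1$;*
3. *every nonzero member of $\mathcal Q$ vanishes at no more than $\omega$ of them.*

*Proof.* Let $w(\tau)=\big(\frac1{\tau+1},\dots,\frac1{\tau+D}\big)$, $w_k=w(k)$, and $q(\tau)=\prod_{i=1}^D(\tau+i)$. By partial fractions, the affine functions of $w(\tau)$ correspond bijectively to the quotients $p/q$ with $\deg p\le D$. A nonzero $p$ has at most $D$ roots, which gives property 1.

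For property 2, take $p(\tau)=-\prod_{k\in S}(\tau-k)^2$. The coefficient of $1/(\tau+D)$ in $p/q$ is $p(-D)/q'(-D)$. It is nonzero, and its sign does not depend on $S$. After negating the last coordinate of all $w_k$ if necessary, we can scale it to $1$.

A convex quadratic with quadratic part $u^\top Hu$ restricts on the curve to $p/q^2$ with $\deg p\le2D$. If $p=0$, then the double poles show that the diagonal of $H$ is zero. Since $H$ is positive semidefinite, $H=0$, and then the affine part is zero as well. This proves property 3 for $\omega=2D$.

In the other case, $\mathcal Q$ is a vector space of dimension $D+2$. No nonzero member vanishes at $D+2$ generic points, so a generic small perturbation gives property 3. It preserves property 1. It also preserves property 2, because the equations imposed on $x_S$ are linearly independent and the inequalities are strict. ∎

**Theorem 2.** *Let $64\le d<c$, and suppose that $\theta=(c/d^2)^{1/3}\log_2c\le1$. Then*

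$$\alpha_0(c,d)\le(1+5\theta)\frac{d+1}c,\qquad\alpha(c,d)\le(1+5\theta)\frac{d+2}c,\qquad\alpha_{\rm lin}(c,d)\le(1+5\theta)\frac{2d+2}c.$$

*These bounds are witnessed by balanced datasets.*

*Proof.* Put $L=\log_2c$ and $t=\lceil\theta d/L^2\rceil$. The assumption $\theta\le1$ gives $\theta d/L^2=(cd)^{1/3}/L\ge\sqrt{c/L}>1$. Hence $2\le t\le2\theta d/L^2$. Since $L\ge6$,

$$(2L+1)\,t\le d.\tag{2}$$

**Step 1: data near ties of $t$ classes.** Take the weights of Lemma 2. For a set $S$ of $t$ classes, let $F_S$ be the subspace on which their scores agree. Fix a ball around $x_S$ within the points of $F_S$ with last coordinate $1$, so small that $S$ is the set of maximizers throughout the ball.

Choose $S$ uniformly, then $\bar x$ uniformly in its ball, and independently $y$ uniformly in $S$. Let $P_\varepsilon$ be the law of

$$\big((1-\varepsilon)\bar x+\varepsilon x_{\{y\}},\ y\big).$$

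The weights $w_k$ classify all these points strictly correctly.

Fix a limit classifier $a$ and a sequence of classifiers $(u_k)$ that converges to it. We suppress the index of the sequence. Passing to a subsequence, we may assume that the order of the lengths $\|u_k-u_l\|$ is constant. Let

$$A=\{k\in S\cap R:\ a_{kl}^\top\bar x\ge0\text{ for all }l\in R\setminus\{k\}\}.$$

The reverse Fatou lemma gives

$$\limsup_{\varepsilon\to0}\operatorname{acc}(a,P_\varepsilon)\le\mathbb E|A|/t.\tag{3}$$

Call a pair $kl$ *sparse* if $a_{kl}=\sum_i\gamma_iw_i$, where $\sum_i\gamma_i=0$ and the set $T_{kl}=\{k,l\}\cup\{i:\gamma_i\ne0\}$ has at most $t$ elements. This representation is unique by (2) and property 1. Call a sparse pair *exact* if $T_{kl}=\{k,l\}$, that is, if $a_{kl}$ is parallel to $w_k-w_l$.

If $k,l\in A$ are distinct, then $a_{kl}^\top\bar x=0$. Almost surely this happens only when $a_{kl}\perp F_S$, and $F_S^\perp$ is spanned by the differences of the weights in $S$. Hence, almost surely, every pair in $A$ is sparse with $T_{kl}\subseteq S$.

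**Step 2: exact pairs.** We claim that there is a family $\mathcal G$ of at most $c^2$ sets, each of size at most $\omega$, such that every set of pairwise exact classes lies in one of them.

For an exact pair $kl$, choose nonzero scalars $\lambda$ along the sequence with $(u_l-u_k)/\lambda\to w_l-w_k$. Define

$$G_{kl}=\{m\in R:(u_m-u_k)/\lambda\to w_m-w_k\}.$$

Suppose that $km$ and $ml$ are also exact. In the identity

$$\frac{u_l-u_k}\lambda=\frac{u_m-u_k}\lambda+\frac{u_l-u_m}\lambda,$$

the lines spanned by the two summands converge to the distinct lines spanned by $w_m-w_k$ and $w_l-w_m$. The summands therefore converge to the components of $w_l-w_k$ along these lines. Thus $m\in G_{kl}$.

At each index of the sequence, a nonzero member of $\mathcal Q$ vanishes at all points $w_k+(u_m-u_k)/\lambda$. Normalizing its coefficients and passing to a limit gives a nonzero member that vanishes at $w_m$ for all $m\in G_{kl}$. So $|G_{kl}|\le\omega$. The sets $G_{kl}$ and the singletons form the required family.

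**Step 3: inexact pairs.** Consider the graph on $R$ whose edges are the sparse pairs that are not exact. We claim that there are sets of classes $W_k^*$, with $k\notin W_k^*$ and $|W^*_k|\le L^2$, such that

$$T_{kl}\cap(W_k^*\cup W_l^*)\ne\emptyset\quad\text{for every edge }kl.\tag{4}$$

The *length* of an edge $kl$ is $\|u_k-u_l\|$, and the edge *avoids* a set $W$ if $T_{kl}\cap W=\emptyset$. We need the following observation.

> $(*)$ If $kl$ is an edge and $m\in T_{kl}\setminus\{k,l\}$, then $k$ and $l$ are not joined by a path of at most $2L$ edges that avoid $\{m\}$ and are no longer than $kl$.

Indeed, telescope $u_k-u_l$ along such a path, divide by its norm, and take a subsequential limit. This writes $a_{kl}$ as a linear combination of the vectors $a_e$ of the edges $e$ on the path. By (2), the resulting affine dependence involves at most $d$ weights. Its coefficient at $w_m$ is nonzero, which contradicts property 1.

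We now delete the edges one at a time, from longest to shortest. Each vertex $k$ holds a set $W_k\not\ni k$, initially empty. We maintain this invariant: in the graph of remaining edges that avoid $W_k$, the ball of radius $\lfloor L\rfloor+1-|W_k|$ around $k$ has at most $c\,2^{-|W_k|}$ vertices. Since a ball contains its center, the invariant keeps $|W_k|\le\lfloor L\rfloor$.

Let $kl$ be the next edge, named so that $|W_k|\ge|W_l|$. If it does not avoid $W_k$, we just delete it. Otherwise choose $m\in T_{kl}\setminus\{k,l\}$ and put $W'=W_k\cup\{m\}$. This set contains neither $k$ nor $l$.

In the graph of remaining edges that avoid $W'$, consider the balls of radius $\lfloor L\rfloor-|W_k|$ around $k$ and $l$. They are disjoint by $(*)$. Both lie in the old ball around $k$, because $kl$ avoids $W_k$. So one of them has at most $c\,2^{-|W'|}$ vertices. We give its center the new set $W'$ and delete $kl$. The invariant is preserved.

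Let $W_k^*$ be the union of all sets ever held by $k$. Their sizes strictly increase, so $|W_k^*|\le1+\dots+\lfloor L\rfloor\le L^2$. When an edge $kl$ is deleted, $T_{kl}$ meets the set held by one of its endpoints. This proves (4).

**Step 4: counting.** Neither $\mathcal G$ nor the sets $W_k^*$ depend on $S$. By Step 1 and (4), the classes $k\in A$ with $W_k^*\cap S=\emptyset$ are almost surely pairwise exact. Therefore

$$|A|\le\max_{G\in\mathcal G}|G\cap S|+|\{k\in S\cap R:W_k^*\cap S\ne\emptyset\}|.$$

The last term has expectation at most $t^2L^2/c$, because $k\notin W_k^*$.

Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding 1963). Hence $\mathbb Ee^{\theta|G\cap S|}\le\exp((e^\theta-1)t\omega/c)$. By Jensen's inequality and $e^\theta-1\le\theta+\theta^2$,

$$\mathbb E\max_G|G\cap S|\le\frac1\theta\ln\sum_G\mathbb Ee^{\theta|G\cap S|}\le(1+\theta)\frac{t\omega}c+\frac{2L}\theta.$$

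Using $L^3=\theta^3d^2/c$ and the bounds on $t$, we obtain

$$\frac{\mathbb E|A|}t\le(1+\theta)\frac\omega c+\frac{2L}{\theta t}+\frac{tL^2}c\le(1+\theta)\frac\omega c+\frac{4\theta d}c<(1+5\theta)\frac\omega c.$$

Equation (3) and Lemma 1 complete the proof. ∎

If $c=o(d^2/\log^3d)$, then $\theta\to0$. Theorems 1(a) and 2 thus give the Main Contribution.

## 4 Hierarchical Ties and Arbitrarily Many Classes

The data of Section 3 lie near ties of at most $d$ classes. A classifier that finds the tied classes and guesses among them has accuracy at least $1/d$. To go far below that level, we arrange the classes in a tree and place each data point near all the decision boundaries on its path.

### 4.1 Convex Sets and Grids

For an integer $M\ge1$ and $0<\delta\le1$, define a measure on $(0,1)$ by

$$\int f\,d\nu=16\Big(\frac1M\sum_{i=1}^{M-1}f(i/M)+M^{-\delta}\int_0^1f\Big).$$

**Lemma 3.** *Let $\bar\nu$ be a product measure on an open unit cube, each of whose factors is $\nu$ or Lebesgue measure. Every open convex subset $V$ of the cube satisfies $\bar\nu(V)\ge\operatorname{vol}(V)^{1+\delta}$.*

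*Proof.* We first show that $\int f^{1+\delta}d\nu\ge(\int_0^1 f)^{1+\delta}$ for bounded $f\ge0$ whose superlevel sets are intervals. We may assume $\int_0^1 f=1$. Let $g=\min\{f,M/4\}$.

An interval of length $\ell$ contains at least $M\ell-1$ grid points. Integrating over the levels of $g$ gives $\frac1M\sum_ig(i/M)\ge\int_0^1 g-\frac14$. If $\int_0^1 g\ge\frac12$, then Hölder's inequality yields $\frac1M\sum_if(i/M)^{1+\delta}\ge4^{-1-\delta}\ge\frac1{16}$. Otherwise $\int_{\{f>M/4\}}f\ge\frac12$, and so $\int_0^1 f^{1+\delta}\ge M^\delta/8$. The inequality follows in both cases.

By Jensen's inequality, it also holds with Lebesgue measure in place of $\nu$. By the Brunn–Minkowski inequality, the volume of the slices of $V$ along the first coordinate is a function whose superlevel sets are intervals. The lemma follows by induction on the dimension. ∎

### 4.2 The Bound for All c

**Theorem 3.** *For every integer $r\ge5$ there is a constant $C_r$ such that, for all $d\ge5r^4$ and all $c$,*

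$$\max\{\alpha(c,d),\alpha_0(c,d)\}\le C_r\,\frac d{c^{1-4/r}}.$$

*The bound is witnessed by balanced datasets.*

*Proof.* Put $n=\lceil c^{1/r}\rceil$, $s=2r^2(r+1)$ and $N=\lceil c^{1/s}\rceil$. We identify linear forms with vectors.

**Step 1: a tree of classes.** Identify the classes with $c$ distinct words $k=(k_1,\dots,k_r)\in\{1,\dots,n\}^r$. The *node* of $k$ at level $j\in\{1,\dots,r\}$ is the prefix $(k_1,\dots,k_{j-1})$, and $k_j$ is the *child* taken there. Two classes *split* at their last common node.

Write points of $\mathbb R^D$ with last coordinate $1$ as $(\eta,\xi,1)$, where $\eta\in\mathbb R^{2r}$. Since $D\ge2r(s+1)+1$, we can choose disjoint blocks $\xi_1,\dots,\xi_{2r}$ of $s$ coordinates each within $\xi$. Give each node $\sigma$ a vector $g_\sigma\in\{1,\dots,N\}^s$, with distinct vectors for distinct nodes of the same level. The *reference forms* of a node $\sigma$ at level $j$ are

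$$\eta_{2j-1}-g_\sigma^\top\xi_{2j-1}\qquad\text{and}\qquad\eta_{2j}-g_\sigma^\top\xi_{2j}.\tag{5}$$

The reference forms of the nodes on the union of any two paths are linearly independent. Indeed, each set of coordinates $(\eta_i,\xi_i)$ supports at most two of them, and these are not proportional.

Let $h_\sigma,h'_\sigma$ be a small *generic* perturbation of (5), meaning that any $D$ or fewer of the perturbed forms are linearly independent. Step 4 specifies how small. Let $E_\sigma=\operatorname{span}\{h_\sigma,h_\sigma'\}$, and let $F_k$ be the common kernel of the $2r$ forms on the path of $k$. For each $\xi$ there is a unique point $\Phi_k(\xi)=(\eta,\xi,1)$ in $F_k$. The map $\Phi_k$ is affine, and its image spans $F_k$.

To sample from $P_\varepsilon$, choose the label $k$ uniformly and $\xi$ uniformly in the open unit cube. Then determine $\eta$ by requiring, at the node $\sigma$ of $k$ at each level $j$, that

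$$h_\sigma(x)=\varepsilon^{2j-1},\qquad h'_\sigma(x)=k_j\varepsilon^{2j-1}+\varepsilon^{2j}.\tag{6}$$

As $\varepsilon\to0$, the point $x$ tends to $\Phi_k(\xi)$.

Give child $i$ of a node $\sigma$ the score $i\,h'_\sigma(x)-\frac12i^2h_\sigma(x)$. Under (6) with $\varepsilon<\frac12$, the unique best child is $k_j$. Give each class the sum of the scores along its path, with weight $\lambda^j$ at level $j$. On a finite sample and for small $\lambda>0$, the true class beats every other class at the node where they split. So finite samples are separable.

**Step 2: flat pairs.** Fix a limit classifier $a$. Call a pair $kl$ in $R$ *flat* if $a_{kl}\perp F_k+F_l$. By independence, $a_{kl}$ is then a combination of the forms of the nodes common to $k$ and $l$. Let $\beta_j,\beta_j'$ be its coefficients at level $j$. On the data of class $k$,

$$a_{kl}^\top x=\sum_j\big((\beta_j+\beta_j'k_j)\,\varepsilon^{2j-1}+\beta_j'\,\varepsilon^{2j}\big).$$

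For small $\varepsilon$, this has a fixed nonzero sign. The sign is determined by the terms of the first level $j$ with $(\beta_j,\beta'_j)\ne(0,0)$.

Call $k\in R$ *live* if this sign is positive for all flat pairs $kl$. Other classes have accuracy zero for small $\varepsilon$. Hence

$$\limsup_{\varepsilon\to0}\operatorname{acc}(a,P_\varepsilon)\le\frac1c\sum_{k\text{ live}}p_k,\tag{7}$$

where $p_k$ is the volume of the set of $\xi$ in the cube such that $a_{kl}^\top\Phi_k(\xi)\ge0$ for all live $l\ne k$ for which $kl$ is not flat.

If $kl$ is a flat pair of live classes, then $a_{kl}$ has opposite signs on the data of $k$ and $l$. So $k_j\ne l_j$ at its first nonzero level, which means that

$$a_{kl}\in E_\sigma,\quad\text{where $\sigma$ is the node at which $k$ and $l$ split.}\tag{8}$$

**Step 3: a set $A$ of live, pairwise flat classes has at most $2^rn^2D$ elements.** This step uses the geometry of centroids. Put $\hat z_k=z_k$ for $\alpha_0$ and $\hat z_k=(z_k,1)$ for $\alpha$. In both cases,

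$$(u_k-u_l)^\top\hat z_k=\tfrac12\|z_k-z_l\|^2,\qquad\|\hat z_k-\hat z_l\|=\|z_k-z_l\|\le\|u_k-u_l\|.\tag{9}$$

Assume $|A|\ge2$. Take a sequence of classifiers converging to $a$, along which each $\hat z_k/\|\hat z_k\|$ has a limit $\zeta_k$. Let $\sigma$ be the last node common to all of $A$. Its children divide $A$ into at least two and at most $n$ parts. Fix one part $A'$ and a class $m\in A\setminus A'$.

Let $k,l\in A'$ split at the node $\tau$. By (8), we have $a_{km},a_{lm}\in E_\sigma$ and $a_{kl}\in E_\tau$, where $E_\sigma\cap E_\tau=\{0\}$. Projecting the identity $u_k-u_l=(u_k-u_m)-(u_l-u_m)$ onto $E_\sigma^\perp$ gives $\|u_k-u_l\|=o(\|u_k-u_m\|+\|u_l-u_m\|)$. By the triangle inequality,

$$\|u_k-u_l\|=o(\|u_k-u_m\|).$$

Next, $\|u_k-u_m\|=O(\|z_k-z_m\|)$. For $\alpha_0$ this is trivial. For $\alpha$ it holds because $a_{km}$ vanishes at a point with last coordinate $1$, so that its first $d$ coordinates are not all zero. The identity in (9) and the Cauchy–Schwarz inequality now give $\|u_k-u_m\|=O(\|\hat z_k\|)$. Thus $\|u_k-u_l\|=o(\|\hat z_k\|)$.

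By (9), it follows that $\zeta_k=\zeta_l$ and $a_{kl}^\top\zeta_k=0$. So a single unit vector $\zeta$ is orthogonal to $a_{kl}$ for all distinct $k,l\in A'$.

Call a node $\tau$ *wide* if $E_\tau\perp\zeta$. By genericity, fewer than $D/2$ nodes are wide. At any other node $\tau$, the space $E_\tau\cap\zeta^\perp$ is a line. All pairs in $A'$ that split at $\tau$ therefore use the same form, up to sign. One form cannot have pairwise opposite signs on the data of three classes. So at most two children of $\tau$ lead to $A'$.

A class in $A'$ is thus determined by the last wide node on its path and the child taken there, if there is such a node, together with at most $r$ binary choices. Hence $|A'|\le(1+nD/2)2^r\le2^rnD$, and the claim follows.

**Step 4: passing to the reference forms.** We claim that every sufficiently small generic perturbation satisfies

$$\sup_{a\in\mathcal K}\ \sum_{k\text{ live}}p_k\le C'_r\,Dc^{4/r}+2,\tag{10}$$

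where $C'_r$ is the constant found in Step 5. Suppose not. Then there are generic perturbations tending to zero, each with a limit classifier that violates this bound. Passing to a subsequence, we may assume that the live classes and the flat pairs are always the same.

For each pair that is not flat, project $a_{kl}$ orthogonally onto $F_k+F_l$ and normalize the result. This changes no $p_k$. Since the reference forms on two paths are independent, the spaces $F_k+F_l$ converge to their reference versions, and so do the maps $\Phi_k$. From now on, $F_k$ and $\Phi_k$ refer to the reference forms (5).

Along a further subsequence, the projected vectors converge to unit vectors $\tilde a_{kl}=-\tilde a_{lk}$ in $F_k+F_l$. For live $k$, let $V_k$ be the interior of the convex set

$$\{\xi\text{ in the cube}:\ \tilde a_{kl}^\top\Phi_k(\xi)\ge0\text{ for all live $l\ne k$ for which $kl$ is not flat}\}.$$

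The reverse Fatou lemma gives $\limsup p_k\le\operatorname{vol}(V_k)$. It remains to bound the sum of these volumes.

**Step 5: counting on a grid.** Suppose that $\xi\in V_k\cap V_l$ and $\Phi_k(\xi)=\Phi_l(\xi)$. Then $kl$ is flat. Otherwise the affine functions $\tilde a_{kl}^\top\Phi_k$ and $-\tilde a_{kl}^\top\Phi_l$ would be nonnegative near $\xi$ and zero at $\xi$. They would vanish identically, so that $\tilde a_{kl}\perp F_k+F_l$, which is impossible. By Step 3, the number of sets $V_k$ that contain $\xi$ is therefore at most $2^rn^2D$ times the number of distinct points $\Phi_k(\xi)$.

Put $\delta=1/r$ and $M=N^r$. Let $J(\xi)$ be the number of coordinates in the blocks $\xi_1,\dots,\xi_{2r}$ that are not multiples of $1/M$. By (5), each coordinate $\eta_i$ of $\Phi_k(\xi)$ has the form $g^\top\xi_i$ with $g\in\{1,\dots,N\}^s$. The grid coordinates of $\xi_i$ contribute a multiple of $1/M$ in $[0,sN)$. Each of its other coordinates has $N$ possible coefficients. So there are at most $(sNM)^{2r}N^{J(\xi)}$ distinct points $\Phi_k(\xi)$.

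Let $\bar\nu$ have the factor $\nu$ on the $2rs$ block coordinates and Lebesgue measure on the others. Since $M^{-\delta}=1/N$, we have $\int N^{J}d\bar\nu\le32^{2rs}$. By Lemma 3,

$$\sum_k\operatorname{vol}(V_k)^{1+1/r}\le\sum_k\bar\nu(V_k)\le2^rn^2D\,(sN^{r+1})^{2r}\,32^{2rs}\le C_r'\,Dc^{3/r}.$$

The last inequality uses $n\le2c^{1/r}$ and $N^{2r(r+1)}=N^{s/r}\le2^{s/r}c^{1/r}$, and $C_r'$ depends only on $r$.

The sets of volume below $1/c$ have total volume at most $1$. Each other set satisfies $\operatorname{vol}(V_k)\le c^{1/r}\operatorname{vol}(V_k)^{1+1/r}$. Thus $\sum_k\operatorname{vol}(V_k)\le C'_rDc^{4/r}+1$, which contradicts the assumption in Step 4. This proves (10), and the theorem follows from (7) and Lemma 1. ∎

## 5 Conclusions

On fixed features, centroids can be relied upon to reproduce only about $d$ classes' worth of softmax predictions. We proved this with the sharp leading constant for $c=o(d^2/\log^3d)$, and up to a factor $O_\epsilon(c^\epsilon)$ for all $c$ once $d\ge d_0(\epsilon)$. The upper bounds cover every choice of centroids, including the class means used in Centroid Based Tailoring.

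These are worst-case statements. Our datasets come from a compactness argument, and we bound neither their size nor their margins. The results also do not constrain tailoring that retrains the nonlinear layers. For linear retraining in the range of Theorem 2, they show that the width matters: the guaranteed accuracy is of order $d/c$ at width $d$, and it is one at width $d+1$.

We leave open whether the factor $c^\epsilon$ can be removed, and how $\alpha(c,d)$ decays with $c$ in small dimensions such as $d=2$ and $d=3$.
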